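\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{examplecont}{Example 1 Continued}

\title{\LARGE \bf
A Short Proof of the Recursive CBF Feasibility Theorem
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
When the state of a system is known only up to a compact set, no single input may satisfy a Control Barrier Function (CBF) inequality at all possible states. For systems with one unconstrained input, Nanayakkara, Ames and Tabuada restored feasibility on a subset of the safe set by means of \emph{recursive CBFs}. They assume that an iterated Lie derivative of the barrier along the input field is bounded away from zero and has a suitable sign. We prove their theorem from one identity, obtained by running the recursion one step further. The identity covers both types of recursive CBF, both parities and all levels at once, and requires no lemmas. We also show that continuous inputs satisfying the inequalities strictly keep the subset invariant while the solution exists, and that strictness cannot be dropped.
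\end{abstract}

\section{INTRODUCTION}

Control Barrier Functions (CBFs) \cite{ames} turn a safety requirement into an inequality on the input whose coefficients depend on the state. A controller that sees only an estimate cannot evaluate these coefficients exactly, so its guarantees must account for the estimation error.

One approach is to impose the inequality at every state compatible with the estimate. This is done through Lipschitz bounds in \cite{dean} and through duality in \cite{tan}. The resulting constraints can conflict when the control gain changes sign on the uncertainty set, a situation excluded by hypothesis in \cite{agrawal}. The related question of when several barriers admit a common input at a known state is studied in \cite{xu}.

Nanayakkara, Ames and Tabuada \cite{nat} instead make the sign of the gain a further safety requirement, and repeat this step to obtain $\gamma$ barriers. Their main result \cite[Theorems 4 and 5]{nat} concerns a single unconstrained input. It states that if $L_g^\gamma h$ is bounded away from zero on the safe set, with a sign suited to the construction, then all $\gamma$ inequalities can be met together under any compact uncertainty. Their proof, the only one we know, first treats one barrier with a sign-definite gain. It then determines the signs of the gains in two separate constructions, applies the one-barrier result at each level, and combines the outcomes according to the parity of $\gamma$.

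In this paper, we replace these steps by one identity. Write both constructions as $h_{k+1}=\sigma L_gh_k-\varepsilon_k$ with $\sigma=\pm1$, and continue to $h_{\gamma+1}$. The hypothesis then says only that $h_{\gamma+1}\geq0$. Under the input $u=\sigma v$, every level obeys:
\begin{equation*}
    \dot h_k=(L_fh_k+\varepsilon_kv)+v\,h_{k+1}.
\end{equation*}
On a compact set the first term is positive for large $v$, and on the set to be kept safe the second is non-negative. This proves the theorem, with the same explicit inputs as in \cite{nat}. The construction, the theorem and the idea of using a large input of one sign are due to \cite{nat}; our contribution is the shorter derivation. Separately, we correct the step from feasibility to invariance in \cite[Theorem 2]{nat}, which fails as stated but holds with strict inequalities.

\section{PRELIMINARIES}

\subsection{Notation}

We write $L_fh=\nabla h\cdot f$ for the Lie derivative, with $L_g^0h=h$ and $L_g^{k+1}h=L_g(L_g^kh)$. Class $\cK$ consists of the continuous, strictly increasing maps $\alpha:\R_{\geq0}\to\R_{\geq0}$ that vanish at zero. The proofs are in the Appendix and rely on no result from the references.

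As in \cite{nat}, the system is:
\begin{equation}
    \dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R,
    \label{eq:sys}
\end{equation}
with $f$ and $g$ locally Lipschitz. The safe set is $\cS=\{x:h(x)\geq0\}$ for a given $h:\R^n\to\R$.

\subsection{CBF Background}

Take continuously differentiable functions $h_1,\dots,h_\gamma$ on $\R^n$ and any class $\cK$ functions $\alpha_1,\dots,\alpha_\gamma$. On the closed set:
\begin{equation}
    \cC=\{x\in\R^n:h_1(x)\geq0,\dots,h_\gamma(x)\geq0\},
    \label{eq:C}
\end{equation}
the associated CBF inequalities are:
\begin{equation}
    \underbrace{L_fh_k(x)+\alpha_k(h_k(x))}_{a_k(x)}+L_gh_k(x)u\geq0,
    \label{eq:cbf}
\end{equation}
for $k=1,\dots,\gamma$. Each $a_k$ is continuous on $\cC$.

\subsection{Measurement Uncertainty}

The following notions are taken from \cite{nat}.

\begin{definition}
A \emph{state uncertainty map} assigns to each $(\hat x,t)\in\R^n\times\R_{\geq0}$ a compact set $B(\hat x,t)$ containing $\hat x$. The estimate $\hat x$ is \emph{consistent} with the state $x$ at time $t$ if $x\in B(\hat x,t)$.
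\end{definition}

Call $u$ \emph{feasible} at $(\hat x,t)$ if \eqref{eq:cbf} holds for every $k=1,\dots,\gamma$ and every $x\in B(\hat x,t)\cap\cC$. Call it \emph{strictly feasible} if all these inequalities are strict.

\begin{definition}
The set $\cC$ \emph{can be made robustly safe} if a feasible input exists at $(\hat x,t)$ whenever $\hat x$ is consistent at time $t$ with some point of $\cC$.
\end{definition}

This is \cite[Definition 5]{nat} applied to the $\gamma$ inequalities together, as it is in the proofs of \cite[Theorems 4 and 5]{nat}.

\section{RECURSIVE CONTROL BARRIER FUNCTIONS}

The argument can already be seen in the running example of \cite{nat}.

\begin{example}\label{ex:planar}
Let $\dot x_1=x_2$, $\dot x_2=-x_1-x_2+u$, and:
\begin{equation*}
    h_1=h=x_1^2+x_2^2-\tfrac12x_1x_2-1.
\end{equation*}
The gain $L_gh=2x_2-\frac12x_1$ takes both signs on $\cS$. Choose $\sigma=\pm1$ and $\varepsilon_1>0$, and put $h_2=\sigma L_gh-\varepsilon_1$. For $u=\sigma v$:
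\begin{equation*}
    \dot h_1=(L_fh_1+\varepsilon_1v)+vh_2,\qquad \dot h_2=L_fh_2+2v.
\end{equation*}
On any compact set where $h_2\geq0$, both derivatives are positive once $v$ is large, whichever sign was chosen.
\end{example}

\subsection{General Results}

Fix an integer $\gamma\geq1$. Throughout, $h,L_gh,\dots,L_g^{\gamma-1}h$ are continuously differentiable. This is implicit in \cite{nat}, where the functions below serve as CBFs.

\begin{definition}
Given $\sigma\in\{+1,-1\}$ and $\varepsilon_1,\dots,\varepsilon_{\gamma-1}>0$, the \textbf{recursive CBF of sign $\sigma$} consists of the functions $h_1,\dots,h_\gamma$ defined by:
\begin{equation}
    h_1=h,\qquad h_{k+1}=\sigma L_gh_k-\varepsilon_k.
    \label{eq:rec}
\end{equation}
We denote the corresponding set \eqref{eq:C} by $\cC^\sigma\subseteq\cS$.
\end{definition}

The two signs give the positive and negative recursive CBFs of \cite{nat}, where $\cC^+$ and $\cC^-$ are called $\cC_\gamma$ and $\tilde{\cC}_\gamma$.

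\begin{assumption}\label{as:sign}
For some $\varepsilon_\gamma>0$, we have $\sigma^\gamma L_g^\gamma h\geq\varepsilon_\gamma$ on $\cC^\sigma$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:sign} hold. For every state uncertainty map $B$ and every $(\hat x,t)$, the number:
\begin{equation}
    \rho(\hat x,t)=\max\Big\{0,\ \max_{1\leq k\leq\gamma}\ \sup_{x\in B(\hat x,t)\cap\cC^\sigma}\frac{-a_k(x)}{\varepsilon_k}\Big\}
    \label{eq:rho}
\end{equation}
is finite, where $\sup\emptyset=-\infty$. An input $u$ is feasible at $(\hat x,t)$ if $\sigma u\geq\rho(\hat x,t)$, and strictly feasible if $\sigma u>\rho(\hat x,t)$. In particular, $\cC^\sigma$ can be made robustly safe.
\end{theorem}

The cases listed in \cite{nat} are the solutions $\sigma$ of the equation $\sigma^\gamma=\operatorname{sign}L_g^\gamma h$.

\begin{corollary}[{\cite[Theorems 4 and 5]{nat}}]\label{cor:nat}
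Let $\cS$ be connected, and let $|L_g^\gamma h|\geq\varepsilon_\gamma>0$ on $\cS$. For every state uncertainty map:
\begin{enumerate}
    \item if $\gamma$ is odd, one of $\cC^+$ and $\cC^-$ can be made robustly safe, namely $\cC^+$ when $L_g^\gamma h>0$ and $\cC^-$ when $L_g^\gamma h<0$;
    \item if $\gamma$ is even and $L_g^\gamma h>0$, each of $\cC^+$ and $\cC^-$ can be made robustly safe.
\end{enumerate}
\end{corollary}

\begin{remark}
In the numbering of \cite{nat}, the original proof uses a subsequence argument (Lemma 3), a case distinction on the size of the gain (Theorem 3), and the resulting one-barrier threshold (Corollary 1). It also uses a gain lemma for each construction (Lemmas 1 and 2), a separate treatment of the last barrier, and four cases of sign and parity. Verifying that corollary directly would remove only the first two items. Identity \eqref{eq:key} in the Appendix replaces the whole list, and the inputs $\sigma u\geq\rho$ are exactly those constructed in \cite{nat}.
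\end{remark}

\begin{remark}
The proof uses Assumption \ref{as:sign} only on the compact set $B(\hat x,t)\cap\cC^\sigma$, which does not depend on $\varepsilon_\gamma$. A feasible input therefore still exists if we only know that $\sigma^\gamma L_g^\gamma h>0$ on $\cC^\sigma$: when that compact set is non-empty, take $\varepsilon_\gamma$ to be the minimum of $\sigma^\gamma L_g^\gamma h$ on it. This covers the variant in \cite[Remark 2]{nat}.
\end{remark}

\begin{remark}
Reading a recursion as a formula for $\dot h_k$ in terms of $h_{k+1}$ is the usual device for High Order CBFs \cite{nguyen,xiao}, whose resemblance to recursive CBFs is noted in \cite{nat}. Along the flow of $\sigma g$, it is also the principle behind Newton's classical bound on real roots: a polynomial that is positive at a point, together with its derivatives up to its degree, stays positive to the right of that point.
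\end{remark}

\subsection{Forward Invariance}

Theorem \ref{thm:main} and Corollary \ref{cor:nat} do not depend on this subsection, which draws the consequence for trajectories. The proof is the standard first-exit argument for strict barrier inequalities; see \cite[Remark 8]{liu} on the role of strictness.

\begin{theorem}\label{thm:inv}
Let $x(\cdot)$ solve \eqref{eq:sys} on $[0,\tau)$, $0<\tau\leq\infty$, with a continuous input $u(\cdot)$ and $x(0)\in\cC^\sigma$. Suppose that at each $t\in[0,\tau)$ the estimate $\hat x(t)$ is consistent with $x(t)$, and $u(t)$ is strictly feasible at $(\hat x(t),t)$. Then $x(t)\in\cC^\sigma$ for all $t\in[0,\tau)$.
\end{theorem}

In \cite[Theorem 2]{nat}, invariance is asserted for locally Lipschitz controllers that are merely feasible. Imposing a barrier inequality only on the safe set is a known source of difficulty \cite[Example 4]{konda}. Under state uncertainty, it fails even for a linear barrier and a smooth controller.

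\begin{example}
Take $\dot x=u$, $h(x)=x$, $\gamma=1$ and $\alpha_1(r)=r$, so that \eqref{eq:cbf} reads $x+u\geq0$. Let $B(\hat x,t)$ be the closed interval with endpoints $\hat x$ and $-t^2/2$. The controller $u=t\hat x$ is feasible everywhere: either $u\geq0$, or else $\hat x<0<t$ and $B(\hat x,t)\cap\cS$ is empty. With $x(0)=0$ and $\hat x(t)\equiv-1$, the solution is $x(t)=-t^2/2$. The estimate is always consistent, yet the state leaves $\cS$ immediately.
\end{example}

Under Assumption \ref{as:sign}, strictness costs arbitrarily little. Since $\sigma L_gh_k\geq\varepsilon_k$ on $\cC^\sigma$, adding $\sigma\delta$ to a feasible input makes it strictly feasible for any $\delta>0$.

\begin{remark}
Suppose that Assumption \ref{as:sign} holds and that $B$ maps bounded sets into bounded sets. Then $\phi(r)=\sup\{\rho(\hat x,t):\|\hat x\|+t\leq r\}$ is finite and non-decreasing on $\R_{\geq0}$. Hence the controller:
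\begin{equation*}
    \kappa(\hat x,t)=\sigma\Big(1+\int_{\|\hat x\|+t}^{\|\hat x\|+t+1}\phi(r)\,dr\Big)
\end{equation*}
is locally Lipschitz and satisfies $\sigma\kappa>\rho$. For continuous consistent estimates, it keeps $\cC^\sigma$ invariant while the solution exists. Forward completeness is assumed in \cite{nat}, and we do not claim it in general.
\end{remark}

\section{WORKED EXAMPLE}

\begin{examplecont}
Here $L_g^2h=2$, so Assumption \ref{as:sign} holds for both signs with $\gamma=2$ and $\varepsilon_2=2$. Let $\alpha_1$ be the identity, let $B(\hat x,t)=\{x:\|x-\hat x\|_\infty\leq d\}$ for any $d\geq0$, and put $r=\|\hat x\|_\infty+d$. On $B(\hat x,t)\cap\cC^\sigma$:
\begin{align*}
    a_1&=\tfrac32(x_1^2-x_2^2)-1\geq-\tfrac32r^2-1,\\
    a_2&\geq L_fh_2=-\sigma(2x_1+\tfrac52x_2)\geq-\tfrac92r.
\end{align*}
By Theorem \ref{thm:main}, every input with:
\begin{equation*}
    \sigma u>\max\Big\{\frac{3r^2+2}{2\varepsilon_1},\ \frac{9r}{4}\Big\}
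\end{equation*}
is strictly feasible. The bound only certifies feasibility; a safety filter may select a smaller feasible input.
\end{examplecont}

\section{CONCLUSION}

We derived the recursive CBF theorem of \cite{nat} from a single identity. One extra step of the recursion turns the hypothesis on $L_g^\gamma h$ into an inequality of the same form as those defining the set, after which no level, sign or parity needs its own argument. Invariance follows, on the interval of existence, for continuous and strictly feasible inputs.

\section*{APPENDIX}

\subsection{Proofs of the Main Results}

\noindent\textbf{Proof of Theorem \ref{thm:main}:}
Define $h_{\gamma+1}$ by taking $k=\gamma$ in \eqref{eq:rec}. Since $L_g$ annihilates constants, $h_{\gamma+1}=\sigma^\gamma L_g^\gamma h-\varepsilon_\gamma$. Thus all of $h_1,\dots,h_{\gamma+1}$ are non-negative on $\cC^\sigma$.

The $a_k$ are continuous on the compact set $B(\hat x,t)\cap\cC^\sigma$, so $\rho(\hat x,t)$ is finite. Let $v=\sigma u\geq\rho(\hat x,t)\geq0$. On that set, for $k=1,\dots,\gamma$, the recursion \eqref{eq:rec} gives:
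\begin{equation}
    a_k+(L_gh_k)\,u=(a_k+\varepsilon_kv)+v\,h_{k+1}.
    \label{eq:key}
\end{equation}
Both terms on the right are non-negative, the first by \eqref{eq:rho}. The first is positive if $v>\rho(\hat x,t)$.
\hfill\qedsymbol

\vspace{10pt}
\noindent\textbf{Proof of Corollary \ref{cor:nat}:}
The continuous function $L_g^\gamma h$ has no zero on the connected set $\cS$, so it has a constant sign $s$ there. As $\cC^\sigma\subseteq\cS$, Theorem \ref{thm:main} applies whenever $\sigma^\gamma=s$. For odd $\gamma$ this holds with $\sigma=s$, and for even $\gamma$ and $s=1$ it holds with either $\sigma$.
\hfill\qedsymbol

\subsection{Proof of Invariance}

\noindent\textbf{Proof of Theorem \ref{thm:inv}:}
Suppose that the state leaves $\cC^\sigma$, and let $T=\inf\{t:x(t)\notin\cC^\sigma\}$. Since $\cC^\sigma$ is closed and contains $x(0)$, it contains $x(T)$. By consistency, \eqref{eq:cbf} then holds strictly at $(x(T),u(T))$ for every $k$. As $\alpha_k(0)=0$, each continuously differentiable function $t\mapsto h_k(x(t))$ is either positive at $T$, or zero there with a positive derivative. Hence $x(t)\in\cC^\sigma$ on $[T,T+\delta]$ for some $\delta>0$, contradicting the definition of $T$.
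\hfill\qedsymbol

\end{document}
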